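# k-Level Truthful Incentives for Complementary Tasks: Large-Market Ratios, Tight up to Constants, for Every Difficulty Order

Claude

*Autonomous unpublished manuscript*

**Abstract**—A platform that pays users to move e-bikes saves a maintenance visit only when all the low-energy bikes of a station are gone. This paper studies such complementary tasks when many stations share one budget. Each station has $k$ tasks held by different users and a public utility function. The private costs within a station respect a known partial order of difficulty. We compare truthful mechanisms with the optimum that pays true costs, in the limit where each station is small relative to that optimum.

With no order, the optimal ratio for arbitrary utilities is exactly $1/(1-k^{-1/(k-1)})$. For an order of width $w$ it is $(1+o(1))w/\ln w$ regardless of $k$, and for a total order it is at most 2. For all-or-nothing stations, an explicit expansion parameter gives the optimal ratio within absolute constants for every partial order. If the levels are the product of $n$ external factors, this ratio is $(1+o(1))n/2$, whereas posted prices and clock auctions lose a factor $\Omega(1.5^n/n)$. All upper bounds are achieved online, with stations arriving in random order, and the budget is never exceeded.

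**Index Terms**—Incentivizing mechanism, budget feasibility, complementary tasks, partial orders, sharing economy

## 1 Introduction

Sharing platforms often pay their own users to do maintenance work. The users' costs are private and the budget is limited, so some of the budget must be spent on making the users truthful. A basic question is how much utility this costs.

Zhou, Wei, Wang and Yang [1] study this question for tasks with $k$ levels of difficulty. Their levels are combinations of $n$ external factors, such as weather and walking distance. They compare fixed incentives with OPT-VAR, the optimum that pays every user exactly her cost, and obtain a ratio of 2 under a suitable budget assignment. Their utility is the number of completed tasks. For this additive objective, the optimal large-market ratio over all truthful mechanisms is $e/(e-1)$, and achieving it does not require the levels at all [2].

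The case study in [1] points to a harder objective. Bikes are moved in order to shorten the maintenance crew's route, and a station can be skipped only when it is empty. The tasks are therefore complements, and each user who is needed can hold out for the whole surplus. For a single team of complementary users, no bounded ratio is possible [3]. Two questions remain. How much can be recovered when many teams share the budget? And does it help to know which tasks are harder?

This paper answers both questions under the assumption that, within each station, a harder task never costs less than an easier one. The contributions are as follows.

- **Arbitrary utilities.** Without an order, we determine the optimal large-market ratio exactly for every $k$. The case $k=1$ is the constant of [2]. With an order, the width replaces $k$, up to a factor that tends to 1. For a total order, ratio 2 is achievable for every utility function.
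- **A characterization for every order.** Suppose stations are all-or-nothing or, more generally, a task counts only once all harder tasks are done. The optimal ratio then lies between $\xi/16$ and $7\xi$, where $\xi$ compares the size of an antichain with the number of tasks above it. For $n$ factors the ratio is $(1+o(1))n/2$, although there are at least $2^n$ levels.
- **Bids versus posted prices.** For all-or-nothing stations and every order, we determine the best ratio of posted-price and clock mechanisms up to a logarithmic factor. For $n$ factors it is exponential in $n$.

Section 2 reviews earlier work and Section 3 gives the model. Section 4 analyzes one station. Section 5 shares the budget among stations online. Section 6 derives the optimal ratios, Section 7 applies them to the levels used in [1], and Section 8 concludes.

## 2 Related Works

### 2.1 Incentivizing Mechanisms

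Singer [3] introduced budget-feasible mechanisms. Anari, Goel and Nikzad [2] proved that $e/(e-1)$ is the optimal ratio for additive utilities in large markets, and Rubinstein and Zhao [4] refined this beyond the worst case. Bei et al. [5] and Neogi, Pashkovich and Swamy [6] treat fractionally subadditive and subadditive utilities. The latter use Vickrey–Clarke–Groves (VCG) payments with a scaled utility, as we do. Posted prices are studied in [7], [8], and descending clock auctions in [9]. The guarantees in all these works assume that tasks are not complements.

Our control of the budget is a variant of dual-price pacing [10]. It is needed for the results, but the idea is standard.

### 2.2 Teams and Ordered Users

Archer and Tardos [11] showed that truthful mechanisms can overpay a team by a factor proportional to its size.

The closest work on the unordered case is that of Zhang [12]. He finds revenue-robust mechanisms for selling one public good when the mean values are known, for two buyers and for many buyers with a high common mean. His worst-case distributions make the virtual surplus vanish except at one profile. Lemma 5 below is a procurement counterpart of that construction, and we do not claim the device as new. His model has no budget, no general utility function and no order.

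In Lemma 3 we randomize the share of utility offered to the users and integrate an envelope identity. For one user this gives the rule of [2], and a similar calculation is used for robust contracts [13].

Leonardi and Roughgarden [14] use a public order of bidders to define a revenue benchmark. Here the order constrains the costs themselves, and we use it to cap payments.

## 3 Preliminary

### 3.1 Motivation

*1) Emptying a station.* A station holds $k$ low-energy bikes. The crew's visit is saved if all $k$ are moved, and nothing is saved otherwise.

*2) Shortening a route.* Bikes stand along a road that leads away from the depot, and farther bikes are harder to bring back. The crew must drive to the farthest bike that remains. Moving a bike helps only if all harder bikes are moved too.

In the second example, the bid for a harder task is an upper bound on the cost of an easier one. The user with the easier task cannot influence this bound, so it can serve as her price. We measure how much such prices save.

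### 3.2 System Model

**Definition 1.** *Difficulty order.* The levels form a known partially ordered set $P$ with $k$ elements, where $i\prec j$ means that $j$ is harder than $i$.

- An *antichain* is a set of pairwise incomparable levels. The *width* $w$ is the largest size of an antichain.
- For an antichain $A$, let $A^{\uparrow}=\{j: i\prec j\text{ for some }i\in A\}$.
- A set $S$ is an *up-set* if $i\in S$ and $i\prec j$ imply $j\in S$.
- An *$n$-factor order* is $\prod_{j=1}^n\{1,\dots,m_j\}$, with every $m_j\ge2$, ordered coordinatewise.

**Definition 2.** *Station.* A station has one task at each level, and a different user for each task. The user of task $i$ has a private cost $c_i\ge0$, and $c(S)=\sum_{i\in S}c_i$. The costs are *ordered* if $c_i\le c_j$ whenever $i\prec j$. The station has a public utility $v:2^P\to[0,1]$ with $v(\emptyset)=0$.

This order condition is stronger than the one in [1], which compares costs of equal rank across the whole population. Section 6 shows that an order on the cost distributions alone does not help, and that an approximate order does.

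**Definition 3.** *Utility classes.* A utility is *all-or-nothing* if $v(P)=1$ and $v(S)=0$ for all other $S$. It is *hardest-first* if $v(S)=v(S^\circ)$ for all $S$, where $S^\circ$ is the largest up-set contained in $S$.

Both examples above are hardest-first.

**Definition 4.** *OPT-VAR.* An instance has $T$ stations with disjoint sets of users, and a budget $B>0$. OPT-VAR, abbreviated to $\mathrm{OPT}$, is the maximum of $\sum_s v_s(S_s)$ subject to $\sum_s c_s(S_s)\le B$.

A mechanism collects bids, hires users and pays them. It is *truthful* if, for every outcome of its coins, bidding the true cost is a dominant strategy with nonnegative payoff. It is *budget feasible* if it never pays more than $B$ in total. Our mechanisms have both properties for all bids, ordered or not.

**Definition 5.** *Optimal ratio.* Fix $P$ and a utility class. A fraction $\beta$ is *attainable* if, for every $\epsilon>0$, there are a constant $K$ and a truthful budget-feasible mechanism with expected utility at least
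$$(\beta-\epsilon)\,\mathrm{OPT}-K$$
on every instance of the class with ordered costs. The optimal ratio is the infimum of $1/\beta$ over attainable $\beta>0$.

We write $R_{\rm any}(P)$, $R_{\rm hf}(P)$ and $R_{\rm aon}(P)$ for the optimal ratios of arbitrary, hardest-first and all-or-nothing utilities. Clearly
$$1\le R_{\rm aon}\le R_{\rm hf}\le R_{\rm any}.$$

The following function appears throughout. For real $\kappa\ge0$, let
$$\beta_\kappa=1-\kappa^{-1/(\kappa-1)},\qquad\text{with }\ \beta_0=1,\quad \beta_1=1-1/e. \tag{1}$$
As $\kappa\to\infty$, $\beta_\kappa=(1+o(1))\ln\kappa/\kappa$.

## 4 Mechanism and Analysis

In this section there is one station, and money and utility are measured in the same unit. If a rule hires the set $X$ and pays $p$ in total, its *profit* is $v(X)-p$.

**Definition 6.** *Profitable rule.* A truthful one-station rule is *$\beta$-profitable* for a utility class if it pays at most $k$ on all bids and, for every $v$ in the class and all ordered costs,
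$$\mathbb E[v(X)-p]\ \ge\ \max_{S\subseteq P}\,\{\beta v(S)-c(S)\}. \tag{2}$$

Section 5 shows that a $\beta$-profitable rule makes $\beta$ attainable.

### 4.1 The Capped Rule

For $r\in[0,1]$, define
$$W(r)=\max_S\{rv(S)-c(S)\},\qquad u_i=\min_{j\succ i}c_j,$$
where $u_i=\infty$ if no task is harder than $i$. All our mechanisms with bids use Algorithm 1. Only the distribution of $r$ changes.

> **Algorithm 1: Capped rule for one station**
>
> 1. Draw $r\in[0,1]$ independently of the bids $c$.
> 2. Let $S_r$ maximize $rv(S)-c(S)$. Break ties by smallest size, and then by a fixed order.
> 3. For each $i$, compute
> $$\theta_i=\max_{S\ni i}\{rv(S)-c(S\setminus\{i\})\}-\max_{S\not\ni i}\{rv(S)-c(S)\}.$$
> 4. Hire each $i\in S_r$ with $c_i\le u_i$, and pay her $\min\{\theta_i,u_i\}$.

**Lemma 1.** *Algorithm 1 is truthful and pays at most $k$. On ordered costs it hires exactly $S_r$, and it pays each $i\in S_r$ at most $\min\{c_i+W(r),u_i\}$. If $v$ is hardest-first, then $S_r$ is an up-set.*

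*Proof.* Neither $\theta_i$ nor $u_i$ depends on the bid of user $i$. She is hired if her bid is below $\min\{\theta_i,u_i\}$, and she is not hired if it is above. She thus faces a fixed price, which gives truthfulness.

The second maximum in $\theta_i$ is nonnegative. The first is at most $1$ and at most $c_i+W(r)$. This gives both payment bounds. Ordered costs satisfy $c_i\le u_i$, so all of $S_r$ is hired.

For a hardest-first utility, $S_r^\circ$ has the same utility as $S_r$ and no greater cost. The tie-breaking rule then forces $S_r=S_r^\circ$. □

The next lemma is where the order reduces the payments.

**Lemma 2.** *Let $c$ be ordered, $S\subseteq P$ and $W\ge0$. Put $M=\sum_{i\in S}\min\{c_i+W,u_i\}$.*

*(a) $M\le c(S)+kW$.*

*(b) $M\le 2c(S)+wW$.*

*(c) Let $a,b\ge0$, and suppose every antichain satisfies $|A|\le a+b|A^\uparrow|$. If $S$ is an up-set, then $M\le(b+2)c(S)+2aW$.*

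*(d) If $S$ is an up-set of an $n$-factor order, then $M\le(n+1)c(S)+W$.*

*Proof.* Part (a) is immediate.

(b) By Dilworth's theorem [15], a poset of width at most $w$ can be partitioned into at most $w$ chains. Apply this to $S$. In a chain $C$, each task except the hardest has $u_i$ at most the cost of the next task. These tasks contribute at most $c(C)$ in total, and the hardest contributes at most $c(C)+W$. Sum over the chains.

(c) We have
$$M-c(S)=\sum_{i\in S}\min\{W,u_i-c_i\}.$$
The tasks with $c_i\ge W$ contribute at most $c(S)$ to this sum. A task with $c_i<W$ contributes at most the length of $[c_i,u_i)\cap[0,2W]$. Setting $A_z=\{i\in S:c_i\le z<u_i\}$, we obtain
$$M\le2c(S)+\int_0^{2W}|A_z|\,dz .$$

If $i\in A_z$ and $j\succ i$, then $c_j\ge u_i>z$. Also $j\in S$, since $S$ is an up-set. Hence $A_z$ is an antichain, and $A_z^\uparrow\subseteq\{j\in S:c_j>z\}$. The integral is therefore at most
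$$2aW+b\int_0^\infty|\{j\in S:c_j>z\}|\,dz=2aW+b\,c(S).$$

(d) Take any $i\in S$ other than the hardest level. Raising one of its factors by one step gives a task $j\in S$ with $u_i\le c_j$. Each $j$ arises from at most $n$ tasks $i$, so these tasks contribute at most $n\,c(S)$. The hardest level contributes at most $c(S)+W$. □

Any payment bound of this form can be converted into profit by choosing the distribution of $r$.

**Lemma 3.** *For $\alpha\ge1$ and $\kappa\ge0$, let*
$$\Psi=\Psi(\alpha,\kappa)=\frac{1-(1-\beta_\kappa)^\alpha}{\alpha}. \tag{3}$$
*There is a distribution of $r$ on $[0,\Psi]$, depending only on $\alpha$ and $\kappa$, with the following property. If*
$$p(r)\le\alpha\,c(S_r)+(\alpha+\kappa-1)W(r)\quad\text{for all }r, \tag{4}$$
*then $\mathbb E[v(S_r)-p(r)]\ge W(\Psi)$.*

*Proof.* Substituting $c(S_r)=rv(S_r)-W(r)$ into (4) gives
$$v(S_r)-p(r)\ge(1-\alpha r)v(S_r)-(\kappa-1)W(r). \tag{5}$$
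If $\kappa=0$, take $r=\Psi=1/\alpha$. Then (5) is the claim.

If $\kappa>0$, define on $[0,\Psi]$
$$\phi(r)=\Big(\frac{1-\alpha r}{1-\alpha\Psi}\Big)^{(\kappa-1)/\alpha},\qquad g(r)=\frac{\phi(r)}{1-\alpha r}.$$
Then $\phi(0)=\kappa$, $\phi(\Psi)=1$ and $\phi'=-(\kappa-1)g$. For $\kappa\ne1$ it follows that $\int_0^\Psi g=1$. For $\kappa=1$ the integral is $-\ln(1-\alpha\Psi)/\alpha$, which also equals 1. Draw $r$ with density $g$.

The function $W$ is convex and piecewise linear, with $W(0)=0$. Except at finitely many points, $W'(r)=v(S_r)$. By (5),
$$\mathbb E[v(S_r)-p(r)]\ge\int_0^\Psi(\phi W'+\phi'W)\,dr=W(\Psi).\qquad\square$$

Thus Algorithm 1 is $\Psi(\alpha,\kappa)$-profitable whenever its payments satisfy (4).

### 4.2 Hard Cost Distributions

The lower bounds below hold even for offline mechanisms that know the cost distribution. They use truthfulness and the budget constraint only in expectation over the mechanism's coins, and only on ordered bids.

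**Lemma 4.** *Let $v(Q)=1$ for some $Q\subseteq P$, and let $c$ be a bounded random vector of ordered costs. Suppose every one-station rule that is truthful in expectation has expected profit at most $\pi$. Then no fraction above $\pi+\mathbb E\,c(Q)$ is attainable for a class containing $v$.*

*Proof.* Take $T$ independent copies of the station, and let $B=T\,\mathbb E\,c(Q)+T^{2/3}$. By Chebyshev's inequality, $\mathrm{OPT}=T$ with probability $1-o(1)$.

A mechanism induces a rule at each station, with the other stations' costs acting as coins. This rule is truthful in expectation. The mechanism's expected total profit is therefore at most $T\pi$, and its expected utility is at most $T\pi+B$. Divide by $T$ and let $T\to\infty$. □

**Lemma 5.** *Let $A$ be an antichain with $m\ge1$ elements. Let $v(S)=1$ if $S\supseteq A$, and $v(S)=0$ otherwise. No fraction above $\beta_m$ is attainable for $v$.*

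*Proof.* Write $\beta=\beta_m$. Give cost 1 to the tasks in $A^\uparrow$ and cost 0 to the tasks outside $A\cup A^\uparrow$. Any costs in $[0,1]$ on $A$ then give an ordered vector. Below, $c$ denotes the costs on $A$, $|c|$ is their sum, and $\mathbf e_i$ is a unit vector.

*The distribution.* Take a Poisson process on $(0,\beta)$ with intensity $m/(1-z)$. Let its points be $z_1<\dots<z_N$, and put $z_0=0$. Starting from $c=0$, add each increment $z_j-z_{j-1}$ to an independent uniformly random coordinate. Then $|c|=z_N$, so
$$F(z):=\Pr(|c|\le z)=\Big(\frac{1-\beta}{1-z}\Big)^m,\qquad0\le z\le\beta .$$
By (1), $\int_0^\beta(1-z)^{-m}dz=1$. Hence
$$\mathbb E|c|=\beta-(1-\beta)^m. \tag{6}$$

*An identity.* Let $c^z$ be the vector built from the points below $z$. The last point has density $mF(z)/(1-z)$. Given that it equals $z$, the earlier points form the Poisson process on $(0,z)$. So, for bounded measurable $G$,
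$$\mathbb E[G(c);c\ne0]=\int_0^\beta\frac{F(z)}{1-z}\sum_{i\in A}\mathbb E\,G\big(c^z+(z-|c^z|)\mathbf e_i\big)\,dz .$$
The event $|c|<z$ says that $[z,\beta)$ contains no point. It has probability $F(z)$, it is independent of $c^z$, and on it $c=c^z$. Therefore
$$\mathbb E[G(c);c\ne0]=\mathbb E\sum_{i\in A}\int_{|c|}^\beta\frac{G(c+(z-|c|)\mathbf e_i)}{1-z}\,dz. \tag{7}$$

*The profit.* Let $x(c)$ be the probability that a truthful rule hires all of $A$, and let $U_i(c)$ be the expected payoff of user $i$. By Myerson's envelope formula [16], raising a user's cost lowers her payoff by the integral of her hiring probability. Payoffs are nonnegative, and each user in $A$ is hired with probability at least $x$. Thus
$$U_i(c)\ge\int_{|c|}^{\beta}x\big(c+(z-|c|)\mathbf e_i\big)\,dz .$$
Applying (7) with $G(c)=(1-|c|)x(c)$ gives
$$\mathbb E\sum_{i\in A}U_i(c)\ge\mathbb E[(1-|c|)x(c);c\neq0].$$

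The profit at $c$ is at most $(1-|c|)x(c)-\sum_{i\in A}U_i(c)$. Its expectation is therefore at most $\Pr(c=0)=(1-\beta)^m$. Add (6), and apply Lemma 4 with $Q=A$. □

In Lemma 5 the harder tasks are expensive, but the optimum does not need them. When every task is needed, their costs count against the optimum too.

**Lemma 6.** *Let $A$ be an antichain with $m$ elements, and let $0<\eta<1$ and $0<L\le m$. Then*
$$\frac1{R_{\rm aon}(P)}\le\frac{|A^\uparrow|+L}{(1-\eta)m}+e^{-\eta^2L/2}. \tag{8}$$

*Proof.* Put $\delta=L/m$ and $\tau=1/((1-\eta)m)$. Every task in $A^\uparrow$ costs $\tau$. Each task in $A$ independently costs $\tau$ with probability $\delta$, and $0$ otherwise. All other tasks cost 0. These costs are ordered, and $\mathbb E\,c(P)$ is the first term of (8).

Let $x(c)$ be the probability that all tasks are hired. Fix $i\in A$ and the other costs $c_{-i}$. At cost $\tau$, user $i$ must receive at least $\tau x(\tau,c_{-i})$ in expectation. At cost 0 she must receive at least as much, because she could bid $\tau$. By independence, her expected payment is at least
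$$\tau\,\mathbb E\,x(\tau,c_{-i})=\frac\tau\delta\,\mathbb E[x(c);c_i=\tau].$$

Let $N$ count the tasks in $A$ with cost $\tau$, so that $\mathbb EN=L$. The expected profit is at most
$$\mathbb E[x(c)(1-\tau N/\delta)]\le\Pr\big(N<(1-\eta)L\big)\le e^{-\eta^2L/2},$$
by the Chernoff bound. Apply Lemma 4 with $Q=P$. □

## 5 k-Level Online Incentivizing Mechanism

Stations now arrive in uniformly random order, and each must be served on arrival. An offline mechanism can create this order by shuffling. The mechanism knows $T$ and $B$, but has no prior on the costs.

It keeps a purse that is refilled at a constant rate. The size of the purse sets the exchange rate between money and utility.

> **Algorithm 2: Sharing the budget among stations**
>
> **Input:** $T$, $B$, $\epsilon\in(0,1/2]$, and a $\beta$-profitable rule.
>
> Set $Z_1=\epsilon B$, $\rho=(1-\epsilon)B/T$ and $D=k/\epsilon$. For $t=1,\dots,T$:
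>
> 1. Set $y_t=D/Z_t$.
> 2. Run the rule at the arriving station, with all bids multiplied by $y_t$. Let $p_t$ be its total payment.
> 3. Hire the users it selects, and divide their payments by $y_t$.
> 4. Set $Z_{t+1}=Z_t-p_t/y_t+\rho$.

**Theorem 1.** *Given a $\beta$-profitable rule with $0<\beta\le1$, Algorithm 2 is truthful and budget feasible. On every instance of the rule's class with ordered costs, its expected utility is at least*
$$(\beta-5\epsilon)\,\mathrm{OPT}-(k+1)/\epsilon^2 .$$
*In particular, $\beta$ is attainable.*

*Proof.* A user cannot influence the rate used at her station, so truthfulness is inherited from the rule. Since $p_t\le k$, round $t$ spends at most $\epsilon Z_t$. The purse stays positive, and the total spending is $B-Z_{T+1}\le B$.

The utility bound is trivial if $\mathrm{OPT}<1/\epsilon^2$. So assume $T\ge\mathrm{OPT}\ge1/\epsilon^2$.

*Part I: payments.* We have $Z_1\ge\rho/\epsilon$ and $Z_{t+1}\ge(1-\epsilon)Z_t+\rho$. Hence $Z_t\ge\rho/\epsilon$ and $y_t\le k/\rho$ for all $t$.

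Both $a_t=\rho/Z_t$ and $b_t=p_t/D$ lie in $[0,\epsilon]$. Using $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, we get
$$\ln\frac{Z_{t+1}}{Z_t}=\ln(1+a_t-b_t)\ge(1-\epsilon)a_t-(1+\epsilon)b_t .$$
The left sides sum to at most $\ln(1/\epsilon)\le1/\epsilon$. Multiplying by $D$ and rearranging gives
$$\sum_tp_t\ge\gamma\sum_t\frac{y_tB}{T}-\frac{k}{\epsilon^2},\qquad \gamma=\frac{(1-\epsilon)^2}{1+\epsilon}\in[1-3\epsilon,1]. \tag{9}$$

*Part II: profits.* Let $(O_s)$ be an optimal solution, and put
$$f_s(y)=\max\{0,\ \beta v_s(O_s)-y\,c_s(O_s)\},\qquad 0\le y\le k/\rho .$$
Let $\bar f$ be the average of $f_s$ over all stations. Let $\hat f_t$ be the average over the $T-t+1$ stations not served before round $t$. Then
$$\bar f(y)+yB/T\ge\beta\,\mathrm{OPT}/T. \tag{10}$$
Scaling preserves the order of the costs. So by (2), given the past, the rule's expected profit in round $t$ is at least $\hat f_t(y_t)\ge0$.

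We next compare $\hat f_t$ with $\bar f$ uniformly in $y$. For fixed $y$, $\hat f_t(y)$ is the mean of a sample drawn without replacement. Since $f_s(y)^2\le v_s(O_s)$, its variance is at most $\mathrm{OPT}/(T(T-t+1))$.

For each integer $1\le j\le1/\epsilon$, let $y^{(j)}$ be the largest $y$ with $\bar f(y)\ge j\epsilon\,\mathrm{OPT}/T$, if there is one. Both averages are nonnegative and nonincreasing, and $\bar f\le \mathrm{OPT}/T$. Rounding $\bar f(y)$ down to a multiple of $\epsilon\,\mathrm{OPT}/T$ therefore shows that, for every $y$,
$$\bar f(y)-\hat f_t(y)\le\frac{\epsilon\,\mathrm{OPT}}T+\max_j\big|\bar f(y^{(j)})-\hat f_t(y^{(j)})\big|,$$
where an empty maximum is 0.

By the variance bound, the maximum has expectation at most $\sqrt{\mathrm{OPT}/(\epsilon T(T-t+1))}$. Summed over $t$, this is at most $2\sqrt{\mathrm{OPT}/\epsilon}\le\epsilon\,\mathrm{OPT}+1/\epsilon^2$. Together with (10),
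$$\sum_t\mathbb E\big[\hat f_t(y_t)+y_tB/T\big]\ge(\beta-2\epsilon)\mathrm{OPT}-1/\epsilon^2. \tag{11}$$

The utility in round $t$ is the rule's profit plus $p_t$. By (9) and $\hat f_t\ge0$, the expected total utility is at least $\gamma$ times the left side of (11), minus $k/\epsilon^2$. This gives the stated bound. □

## 6 Optimal Ratios for k Levels

Each upper bound for mechanisms with bids now follows in the same way. Lemmas 1 and 2 give a payment bound of the form (4). Lemma 3 and Theorem 1 then give the ratio $1/\Psi(\alpha,\kappa)$.

### 6.1 Arbitrary Utilities

**Theorem 2.** *If no two of the $k$ levels are comparable, then*
$$R_{\rm aon}=R_{\rm hf}=R_{\rm any}=\frac1{\beta_k}.$$
*This equals $e/(e-1)$ for $k=1$, and $1/(1-k^{-1/(k-1)})$ for $k\ge2$.*

*Proof.* Lemma 2(a) gives (4) with $(\alpha,\kappa)=(1,k)$, and $\Psi(1,k)=\beta_k$. Lemma 5 with $A=P$ gives the matching bound for all-or-nothing stations. □

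The distribution in Lemma 5 is symmetric in the tasks of $A$. So assuming only that the levels' cost distributions are weakly ordered by stochastic dominance cannot improve this ratio. An order within each station can.

**Theorem 3.** *For every order $P$ of width $w$,*
$$\frac1{\beta_w}\le R_{\rm any}(P)\le\frac1{\beta_{w-1}(1-\beta_{w-1}/2)} .$$
*Hence $R_{\rm any}(P)=(1+o(1))\,w/\ln w$ as $w\to\infty$, uniformly in $k$. For a total order, $e/(e-1)\le R_{\rm any}(P)\le2$.*

*Proof.* Lemma 2(b) gives (4) with $(\alpha,\kappa)=(2,w-1)$, and
$$\Psi(2,w-1)=\beta_{w-1}(1-\beta_{w-1}/2).$$
For the lower bound, apply Lemma 5 to a largest antichain. The last two statements follow from (1). □

For a total order the rule is deterministic: it always takes $r=1/2$.

### 6.2 All-or-Nothing and Hardest-First Utilities

A wide antichain is harmful here only if few tasks lie above it. Otherwise, high caps would make the station expensive for the optimum as well.

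**Definition 7.** *Expansion.* The expansion of $P$ is
$$\xi(P)=\max_{A}\ \frac{|A|}{|A^\uparrow|+1+\ln|A|},$$
where $A$ ranges over nonempty antichains. Taking a single maximal level shows that $\xi\ge1$.

**Theorem 4.** *For every order $P$,*
$$\xi(P)/16\ \le\ R_{\rm aon}(P)\ \le\ R_{\rm hf}(P)\ \le\ 7\,\xi(P).$$

*Proof.* *Upper bound.* By concavity, $1+\ln|A|\le|A|/(2\xi)+\ln(2\xi)$. Substituting this into Definition 7 shows that every antichain satisfies
$$|A|\le2\xi\ln(2\xi)+2\xi|A^\uparrow| .$$
Lemma 2(c) now gives (4) with $\alpha=4\xi$ and $\kappa=4\xi\ln(2\xi)$. Since $\kappa\ge2\xi>1$,
$$(1-\beta_\kappa)^\alpha=\exp\Big(-\frac{\alpha\ln\kappa}{\kappa-1}\Big)\le\exp\Big(-\frac{\ln\kappa}{\ln(2\xi)}\Big)\le\frac1e .$$
Thus $1/\Psi\le4\xi\,e/(e-1)<7\xi$.

*Lower bound.* Let $A$ attain $\xi$, and put $m=|A|$. If $m=1$ or $m<8\ln m$, then $\xi\le8$ and there is nothing to prove. Otherwise apply Lemma 6 with $\eta=1/2$ and $L=8\ln m$:
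$$\frac1{R_{\rm aon}}\le\frac{2|A^\uparrow|+16\ln m+1}{m}\le\frac{16}\xi.\qquad\square$$

For levels built from external factors, the leading constant can also be determined.

**Theorem 5.** *For every $n$-factor order, $R_{\rm hf}\le n+1$. As $n\to\infty$, both $R_{\rm aon}$ and $R_{\rm hf}$ equal $(1+o(1))\,n/2$, uniformly in $m_1,\dots,m_n$.*

*Proof.* Lemma 2(d) gives (4) with $(\alpha,\kappa)=(n+1,0)$. This proves the first claim.

For the sharper bound, let $A$ be an antichain. The levels with at most one factor below its maximum lie on $n$ chains, so $A$ contains at most $n$ of them. Every other member of $A$ has at least two one-step harder neighbors, and these lie in $A^\uparrow$. Each level is such a neighbor of at most $n$ levels. Therefore
$$|A|\le n+\tfrac n2|A^\uparrow| .$$
Lemma 2(c) gives (4) with $\alpha=n/2+2$ and $\kappa=2n$. Here $(1-\beta_\kappa)^\alpha\le(2n)^{-1/4}$, so
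$$R_{\rm hf}\le\frac{n/2+2}{1-(2n)^{-1/4}} .$$

Conversely, let $n\ge3$. Let $A$ consist of the levels obtained from the hardest level by lowering two different factors by one step each. Then $|A|=n(n-1)/2$ and $|A^\uparrow|=n+1$. Lemma 6 with $\eta=n^{-1/4}$ and $L=n^{3/4}$ gives $1/R_{\rm aon}\le(2+o(1))/n$. □

The upper bounds degrade gradually if the order is only approximately right.

**Corollary 1.** *Suppose only that $c_i\le\sigma c_j$ whenever $i\prec j$, for a known $\sigma\ge1$. The upper bounds of Theorems 3–5 then hold after multiplication by $\sigma$.*

*Proof.* Run Algorithm 1 with utility $v/\sigma$ and caps $\sigma u_i$. It remains truthful, pays at most $k$, and hires all of $S_r$.

Put $\hat c_i=\min_{j\succeq i}c_j$. This vector is ordered, it has the same values $u_i$ as $c$, and $\hat c_i\le c_i\le\sigma\hat c_i$. User $i$ is therefore paid at most $\sigma\min\{\hat c_i+W(r),u_i\}$. By Lemma 2 applied to $\hat c$, the quantity $p/\sigma$ satisfies (4). Lemma 3 gives
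$$\mathbb E[v(S_r)-p]/\sigma\ge\max_S\{\Psi v(S)/\sigma-c(S)\}\ge0 .$$
So (2) holds with $\beta=\Psi/\sigma$. The weaker order condition is preserved by scaling, so the proof of Theorem 1 applies unchanged. □

### 6.3 Posted Prices

An *offer mechanism* learns about the costs only through nonnegative offers, which it may choose adaptively. Successive offers to one user do not increase, and she accepts an offer exactly when it covers her cost. A user who declines is never hired. The platform may hire any user who accepted, and pays her last offer. This class contains posted prices and descending clock auctions.

Let $R_{\rm off}(P)$ be the optimal ratio of offer mechanisms for all-or-nothing stations. Put
$$h_i=|\{j:j\succeq i\}|,\qquad H=\sum_{i\in P}\frac1{h_i}\ \ge1 .$$

**Theorem 6.** *For every order $P$,*
$$\frac{H}{1+e\lceil\ln H\rceil}\le R_{\rm off}(P)\le H+1 .$$
*In particular, $R_{\rm off}=\Omega(\log k/\log\log k)$ for a total order, and $R_{\rm off}=\Omega(1.5^n/n)$ for an $n$-factor order.*

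*Proof.* *Upper bound.* Let $\beta=1/(H+1)$. Offer $\beta/h_i$ for task $i$. Hire everyone if all accept, and nobody otherwise. Hiring yields profit $1-\beta H=\beta$. Ordered costs satisfy $h_ic_i\le c(P)$, so all users accept whenever $c(P)\le\beta$. The rule is thus $\beta$-profitable. Algorithm 2 implements it without bids, by dividing the offers by $y_t$.

*Lower bound.* Put $L=\lceil\ln H\rceil$ and $\tau=e/H$. Start with zero costs. Draw $L$ levels independently, choosing $i$ with probability $1/(Hh_i)$. For each draw $i$, add $\tau/h_i$ to the cost of every $j\succeq i$. The resulting costs are ordered, and $c(P)=L\tau$.

Fix the mechanism's coins and the costs at the other stations. Consider the run in which this station's users accept every offer. The station can be completed only if the actual run coincides with that run. So either it is never completed, or completion requires $c\le q$ and costs $q(P)$, for a fixed vector $q$ of final offers.

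Positive profit requires $q(P)<1$. In that case, a single draw $i$ satisfies $q_i\ge\tau/h_i$ with probability
$$\sum_{i:\,q_i\ge\tau/h_i}\frac1{Hh_i}\le\frac{q(P)}{H\tau}\le\frac1e .$$
All $L$ draws must do so. The expected profit is therefore at most $e^{-L}\le1/H$. The argument of Lemma 4 now bounds the attainable fraction by $1/H+L\tau=(1+eL)/H$.

Finally, a total order has $H=\sum_{j\le k}1/j$. An $n$-factor order has $H=\prod_j\sum_{l\le m_j}1/l\ge1.5^n$. □

## 7 Case Study of E-Bike Repositioning

This section evaluates the formulas and reports no experiment. The survey in [1] uses three weather conditions and six walking distances. These give a 2-factor order with $k=18$ and $w=3$. Consider stations with one task at each of these levels and an arbitrary utility.

| Knowledge about the costs in a station | Optimal large-market ratio | Source |
|---|---|---|
| None | $1/\beta_{18}\approx6.40$ | Theorem 2 |
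| Ordered by the two factors | between $1/\beta_3\approx2.37$ and $8/3$ | Theorem 3 |
| Totally ordered | between $e/(e-1)\approx1.58$ and $2$ | Theorem 3 |

Refining the distance scale makes the first entry grow without bound. The bounds in the other two rows do not change, because the width does not change.

## 8 Conclusion

For additive utility, the optimal truthful ratio can be reached without knowing the difficulty levels. For complementary tasks with ordered costs, the order determines the ratio up to constants. The relevant parameter is the width for arbitrary utilities, and the expansion for all-or-nothing and hardest-first utilities. For all-or-nothing stations with $n$ external factors, bids achieve about $n/2$, while posted prices lose an exponential factor.

The results assume that utility adds across stations and that each station is small relative to OPT-VAR. The exact constant for a total order remains open, as does closing the constant-factor gap in Theorem 4.
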